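\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Edge-Connectivity and Cluster Design in Matrix-Weighted Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which clusters matrix-weighted consensus can produce when the graph, the state dimension $d$, and an upper bound on the rank of each positive semidefinite weight are given. The rank bounds are regarded as edge capacities. The main result is that every undirected network admits a single choice of weights under which any two agents with edge-connectivity at least $2d$ reach agreement, while any two agents with edge-connectivity at most $2d-2$ lie in different clusters. For $d\geq2$, the threshold $2d$ is optimal. The construction uses noncommuting weights; for commuting weights, the sufficiency of $2d$ is the open Steiner forest version of Kriesell's packing conjecture. We also give necessary and sufficient graph conditions for three related design problems: agreement of one group in an undirected network, tracking of a leader by one group in a directed network, and realization of a prescribed cluster partition of a connected undirected graph when the ranks and the dimension are unrestricted.
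\end{abstract}

\section{Introduction}\label{sec:1}

\IEEEPARstart{I}{n} the scalar-weighted consensus algorithm on an undirected graph, two agents are certain to agree exactly when a path joins them \cite{OM}. Trinh and Ahn \cite{TA} replaced the scalar weights by positive semidefinite matrices and studied
\begin{equation}\label{eq:protocol}
\dot{\m x}_i=\sum_{j}\m A_{ij}(\m x_j-\m x_i),\qquad \m x_i\in\R^d .
\end{equation}
They observed that singular weights can break a connected network into clusters, and that several weak paths can together force two agents to agree. They proposed a path test for clusters, suggested designing the weights so as to obtain a desired number of clusters, and asked for an exact consensus condition in directed networks.

Later work has developed cluster tests for given weights \cite{TA2,PCGS} and has treated switching networks \cite{PSM}. For the design question, the natural constraint is the rank of $\m A_{ij}$, which is the number of real quantities that the link must measure or transmit. Zhu, Lin, Liu and Morse \cite{ZLLM} gave sufficient conditions under which singular weights can make local agreement imply global consensus. When \emph{all} agents of an undirected network must agree, the exact answer follows from rigidity theory \cite{Whiteley}. After each link of rank $c$ is replaced by $c$ parallel edges, the graph must contain $d$ edge-disjoint spanning trees.

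Clusters pose a harder problem. The members of a group may be linked only through agents that do not agree with them, and different groups compete for the same links. If the weights commute, \eqref{eq:protocol} splits into $d$ scalar protocols, and one must pack $d$ edge-disjoint forests, each connecting every group. Kriesell \cite{Kriesell} conjectured that edge-connectivity $2d$ suffices for one group, and the same is conjectured for several groups \cite{CS,Zeng}. Both conjectures are open. They hold for Eulerian graphs \cite{CS}. For general graphs, the best bounds that we know of in the literature are $5d+4$ for one group \cite{DMP} and $32d$ for arbitrarily many groups ($31d$ if $d\geq8$). The latter is due to Zeng \cite{Zeng}, who repaired an argument of Lau \cite{Lau}.

This paper proves that general matrix weights attain the optimal threshold $2d$, on every undirected graph and for all groups at once (Theorem~\ref{thm:main}). The same weights separate every pair of agents whose edge-connectivity is at most $2d-2$. Thus, apart from one borderline value, the clusters can be made to coincide with the $2d$-edge-connected classes of the network. The packing conjectures themselves are not settled here.

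Three exact conditions complement this result. One group in an undirected network can be made to agree if and only if some orientation of the graph has $d$ arc-disjoint paths from one member to each of the others (Theorem~\ref{thm:one}). In a directed network, there are convergent dynamics under which a group tracks a leader if and only if each member can be reached from the leader by $d$ arc-disjoint paths (Theorem~\ref{thm:directed}). Without bounds on rank and dimension, a partition of a connected undirected graph is realizable if and only if no part separates two vertices of another part (Theorem~\ref{thm:partition}).

The proofs borrow several ideas. Weights are generated as in linear network coding \cite{ACLY,KM}; for one multicast group, coding on an orientation of an undirected graph is known \cite{LLL,KL}. Cutting a graph and extending a solution across the cut is the strategy of \cite{Lau}. We also use the pairing theorem of Nash-Williams \cite{NW}, in the manner of \cite{KS}, and a pruning argument that goes back to Lov\'asz \cite{Lovasz}. The new step is an extension across cuts that loses no connectivity. It keeps the weights on each small cut in general position, with rank half the size of the cut.

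Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} treats a single group, and Section~\ref{sec:4} proves the main theorem. Applications are given in Section~\ref{sec:5}, and Section~\ref{sec:6} lists open questions.

\subsection{Notations}
Graphs and digraphs are finite and have no loops, but may have parallel edges. Paths do not repeat vertices. For a vertex set $X$, the set of edges with exactly one end in $X$ is $\delta(X)$, and the number of arcs of a digraph $D$ entering $X$ is $\rho_D(X)$. We write $\delta(v)$ and $\rho_D(v)$ when $X=\{v\}$. The largest number of edge-disjoint $s$--$t$ paths in $G$ is $\lambda_G(s,t)$, and the largest number of arc-disjoint directed paths from $s$ to $t$ in $D$ is $\lambda_D(s,t)$. The nullspace of $\m L$ is $\N(\m L)$, and $\m e_1,\ldots,\m e_d$ is the standard basis of $\R^d$.

\section{Preliminaries And Problem Formulation}\label{sec:2}

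\subsection{Rank-Limited Matrix-Weighted Graphs}
A positive semidefinite matrix has rank at most $c$ if and only if it is a sum of $c$ matrices of the form $\m a\m a^\top$. We therefore represent a link with rank bound $c$ by $c$ parallel edges. A \emph{weighting} of the resulting graph $G=(V,E)$ assigns to each edge $e$ a vector $\m a_e\in\R^d$, possibly zero. The matrix $\m A_{ij}=\m A_{ji}$ is the sum of $\m a_e\m a_e^\top$ over the edges joining $i$ and $j$.

Protocol \eqref{eq:protocol} reads $\dot{\m x}=-\m L\m x$, where $\m L$ is symmetric and $\m x^\top\m L\m x=\sum_{e=ij}(\m a_e^\top(\m x_i-\m x_j))^2$. Hence, as in \cite{TA},
\begin{equation}\label{eq:null}
\N(\m L)=\{\m x \mid \m a_e^\top\m x_i=\m a_e^\top\m x_j\text{ for every edge }e=ij\},
\end{equation}
and each trajectory converges exponentially to the orthogonal projection of its initial state onto $\N(\m L)$.

\begin{Definition}[Cluster]
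Agents $i$ and $j$ \emph{agree} if $\m x_i=\m x_j$ for all $\m x\in\N(\m L)$. The classes of this equivalence relation are the \emph{clusters}. A group $T\subseteq V$ \emph{agrees} if it lies in one cluster.
\end{Definition}

Agents in one cluster have the same limit for every initial state. Distinct clusters have distinct limits for all initial states outside a finite union of proper subspaces. Our problem is to decide, from $G$ and $d$, which groups can be made to agree.

\begin{Remark}\label{rem:commute}
If the matrices $\m A_{ij}$ commute, they are diagonal in a common orthonormal basis, and a link of rank $c$ acts on $c$ coordinates. Thus commuting weights can make given groups agree if and only if $G$ has $d$ edge-disjoint forests, in each of which every group lies in one component.
\end{Remark}

\begin{Definition}[Admissible list]
A list of $m\geq2$ vectors in $\R^d$ is \emph{admissible of rank} $\kappa$ if $\kappa\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$ and any $\kappa$ of its members form a basis of its span.
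\end{Definition}

We will use the following elementary fact.
\begin{itemize}
\item[($*$)] Let a list consist of $\kappa$ independent vectors and some linear combinations of them, with coefficient matrix $\m B$. Any $\kappa$ members of the list are independent if and only if every square submatrix of $\m B$ is nonsingular.
\end{itemize}

\subsection{Results From Graph Theory}
We use Menger's theorem, including its version with integer vertex capacities, and the inequality $\rho_D(X\cap Y)+\rho_D(X\cup Y)\leq\rho_D(X)+\rho_D(Y)$; see \cite{Schrijver}. Two further results are needed.

\emph{Gomory--Hu theorem} \cite{GH}. Let a connected graph have positive edge capacities. There is a tree on its vertex set with the following properties. For each tree edge $st$, the two components left by deleting it are the sides of a minimum-capacity $s$--$t$ cut of the graph. For any distinct $s,t$, one of the cuts belonging to the edges of the tree path from $s$ to $t$ is a minimum-capacity $s$--$t$ cut.

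\emph{Pairing theorem} \cite{NW}; see also \cite{KS}. For every graph $H$ there is a set $M$ of new edges, forming a perfect matching of the vertices of odd degree, such that
\begin{equation}\label{eq:pairing}
|\delta_H(Y)|-|\delta_M(Y)|\geq2\lfloor\lambda_H(s,t)/2\rfloor\quad\text{whenever } s\in Y,\ t\notin Y.
\end{equation}

\section{Exact Conditions For A Single Group}\label{sec:3}

The following lemma turns directed paths into weights. Without the vertex $o$, it is essentially the algebraic network code of \cite{KM}. The version with $o$ is needed in Section~\ref{sec:4}. Note that part (d) assumes no equation on the arcs at $o$.

\begin{Lemma}[Coding]\label{lem:code}
Let $r$ be a vertex of a digraph $D$. Optionally, let $o\neq r$ be a vertex whose $m$ incident arcs carry an admissible list $(\m b_e)$ of rank $\kappa$, and assume that $\lambda_D(r,o)\geq\kappa$ and $\lambda_D(o,r)\geq m-\kappa$. Then the arcs can be given vectors $\m a_e\in\R^d$ with the following properties.
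\begin{itemize}
\item[(a)] $\m a_e=\m b_e$ for every arc at $o$.
\item[(b)] For $v\neq r$, the vectors on the arcs entering $v$ have rank at least $\min\{d,\lambda_D(r,v)\}$.
\item[(c)] For $v\neq r$ and each arc $e$ leaving $v$, we have $\m a_e=\sum_f\beta_{ef}\m a_f$, where $f$ runs over the arcs entering $v$. Every square submatrix of $\m B_v=[\beta_{ef}]$ is nonsingular.
\item[(d)] Let $(\m x_v)_{v\neq o}$ satisfy $\m x_r=\m 0$ and $\m a_e^\top\m x_u=\m a_e^\top\m x_v$ for all arcs $e=(u,v)$ not at $o$. Then $\m a_e^\top\m x_v=0$ for every arc $e$ and every end $v\neq o$ of $e$.
\end{itemize}
Let $\m B=[\beta_{ef}]$ be the matrix indexed by all arcs, with zeros in the positions not specified in (c). If $o$ is absent, one can also require $\|\m B\|_2<1$.
\end{Lemma}

\begin{IEEEproof}
Exactly $\kappa$ arcs enter $o$, and their vectors $\m b_f$ form a basis of the span of the list. Let $\m B_o$ express the other vectors of the list in this basis. By ($*$), its square submatrices are nonsingular. Regard the entries of $\m B_v$, $v\notin\{r,o\}$, as variables. Let $\m s_e\in\R^d$ be a variable vector if $e$ leaves $r$, and let $\m s_e=\m 0$ otherwise. Define the vectors $\m a_e$ by
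\begin{equation}\label{eq:code}
\m a_e=\m s_e+\sum_f\beta_{ef}\m a_f .
\end{equation}
Let $\m B'$ be $\m B$ with $\m B_o$ replaced by zero. We impose three requirements.
\begin{enumerate}
\item The matrices $\m I-\m B$ and $\m I-\m B'$, and all square submatrices of each $\m B_v$, are nonsingular.
\item Property (b) holds.
\item The submatrix of $(\m I-\m B')^{-1}$ whose rows are the arcs entering $r$, and whose columns are the arcs leaving $o$, has full column rank.
\end{enumerate}
Each requirement follows from the nonvanishing of certain rational functions of the variables. We check that these functions are not identically zero.

When all variables vanish, $\m B$ and $\m B'$ are nilpotent. Also, a minor of a matrix of distinct variables is a nonzero polynomial. This deals with 1).

For 2), fix $v$, and take $k=\min\{d,\lambda_D(r,v)\}$ arc-disjoint paths from $r$ to $v$. Let $\m s_e$ be $\m e_1,\ldots,\m e_k$ on their first arcs. Put $\beta_{ef}=1$ if $e$ follows $f$ on one of the paths at a vertex other than $o$, and set all remaining variables to zero. Since no path visits $o$ twice, $\m B$ is nilpotent. A path that does not have $o$ as an interior vertex delivers its own basis vector to $v$. The other paths deliver combinations of their basis vectors, and the coefficient matrix is a square submatrix of $\m B_o$. Hence the $k$ delivered vectors are independent.

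For 3), take $m-\kappa$ arc-disjoint paths from $o$ to $r$. Put $\beta_{ef}=1$ for consecutive arcs of these paths, and set the other variables to zero. Then $\m B'$ is nilpotent, and in the submatrix of 3) the rows of the last arcs of the paths form a permutation matrix.

All three requirements therefore hold on a dense set of values of the variables. Choose such values, with $\|\m B\|_2<1$ if $o$ is absent. By 2), the $\kappa$ vectors entering $o$ are independent, so an invertible linear map of $\R^d$ takes them to the prescribed vectors $\m b_f$. Apply this map to all $\m s_e$ and $\m a_e$. By the choice of $\m B_o$, we now have (a), (b) and (c).

For (d), put $y_e=\m a_e^\top\m x_v$, where $v\neq o$ is an end of $e$. The choice of $v$ does not matter. We have $y_e=0$ on all arcs at $r$, and $y_e=\sum_f\beta_{ef}y_f$ if the tail of $e$ is neither $r$ nor $o$. Thus $(\m I-\m B')\m y$ is supported on the arcs leaving $o$. Since $\m y$ vanishes on the arcs entering $r$, requirement 3) gives $(\m I-\m B')\m y=\m 0$. Hence $\m y=\m 0$.
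\end{IEEEproof}

The converse statements rest on a dimension count. A \emph{coordinate} is an element of $V\times\{1,\ldots,d\}$. For a set $P$ of coordinates, let $P_X$ consist of those at vertices of $X$.

\begin{Lemma}\label{lem:count}
Let $r\in T\subseteq V$. Let $\N$ be a subspace of $(\R^d)^V$ that contains the constant assignments and whose elements are all constant on $T$. Put $\N_0=\{\m x\in\N\mid\m x_r=\m 0\}$, and let $P$ be a set of coordinates such that the restriction $\N_0\to\R^P$ is onto. If $X$ meets $T$, then the restriction $\N|_X$ has dimension at least $d+|P_X|$.
\end{Lemma}

\begin{IEEEproof}
The space $\N_0|_X$ has dimension at least $|P_X|$. Its elements vanish on $X\cap T$, so it meets the $d$-dimensional space of constants only in zero.
\end{IEEEproof}

\begin{Theorem}[One group]\label{thm:one}
Let $G$ be undirected and $r\in T\subseteq V$. Some weighting in $\R^d$ makes $T$ agree if and only if $G$ has an orientation $D$ with $\lambda_D(r,t)\geq d$ for all $t\in T\setminus\{r\}$.
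\end{Theorem}

\begin{IEEEproof}
(Sufficiency). Apply Lemma~\ref{lem:code} without $o$. Let $\m x\in\N(\m L)$, and subtract a constant so that $\m x_r=\m 0$. For $t\in T\setminus\{r\}$, properties (b) and (d) show that $\m x_t$ is orthogonal to a spanning set of $\R^d$. Thus $\m x_t=\m 0$.

(Necessity). Let $\m C$ be the matrix whose rows are the linear forms $\m a_e^\top(\m x_i-\m x_j)$, $e=ij$, so that $\N=\N(\m L)=\N(\m C)$. Choose $P$ such that $\N_0\to\R^P$ is bijective. Let $J$ consist of the coordinates that are neither in $P$ nor at $r$. No nonzero element of $\N$ is supported on $J$, and $|J|=\operatorname{rank}\m C$. Hence there is an edge set $F$ for which the square submatrix $\m C[F,J]$ is nonsingular.

A nonzero term of its determinant assigns the edges of $F$ bijectively to the coordinates in $J$, each edge to a coordinate at one of its ends. Direct each edge of $F$ toward that end. Let $X$ meet $T$ and avoid $r$. Exactly $d|X|-|P_X|$ arcs of $F$ have their heads in $X$. The edges of $F$ with both ends in $X$ give independent forms on $(\R^d)^X$ that vanish on $\N|_X$. By Lemma~\ref{lem:count}, there are at most $d|X|-d-|P_X|$ of them. So $\rho_F(X)\geq d$. Orient the remaining edges arbitrarily and apply Menger's theorem.
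\end{IEEEproof}

Now let the network be a digraph $D$, where an arc $(j,i)$ means that $i$ observes $j$. The protocol is
\begin{equation}\label{eq:directed}
\dot{\m x}_i=\sum_{e=(j,i)}\m a_e\m a_e^\top(\m x_j-\m x_i).
\end{equation}
A \emph{leader} is a vertex $r$ with no entering arcs. A group $T$ \emph{tracks} $r$ if every trajectory of \eqref{eq:directed} converges and $\m x_t\to\m x_r$ for all $t\in T$.

\begin{Theorem}[Directed networks]\label{thm:directed}
Let $r$ be a leader of a digraph $D$, which may have cycles, and let $T\subseteq V\setminus\{r\}$. Some weighting in $\R^d$ makes $T$ track $r$ if and only if $\lambda_D(r,t)\geq d$ for all $t\in T$.
\end{Theorem}

\begin{IEEEproof}
(Sufficiency). Apply Lemma~\ref{lem:code} without $o$ and with $\|\m B\|_2<1$. We may assume that $\m x_r=\m 0$. Define $\m z=\m Q\m x$ by $z_e=\m a_e^\top\m x_i$ for $e=(j,i)$. Then $\m a_e^\top\m x_j=(\m B\m z)_e$, so
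\[
\dot{\m x}=-\m Q^\top(\m I-\m B)\m z,\qquad \dot{\m z}=-\m Q\m Q^\top(\m I-\m B)\m z .
\]
The function $W=\m z^\top(\m Q\m Q^\top)^\dagger\m z$, with $\dagger$ the pseudoinverse, is positive definite on the range of $\m Q$. It satisfies
\[
\dot W=-2\m z^\top(\m I-\m B)\m z\leq-2(1-\|\m B\|_2)\|\m z\|^2 .
\]
Thus $\m z$ and $\dot{\m x}$ decay exponentially, and $\m x$ converges. By (b), $\m x_t\to\m 0$ for $t\in T$.

(Necessity). Write \eqref{eq:directed} as $\dot{\m x}=-\m L\m x$. Since all trajectories converge, the eigenvalue zero is semisimple. The sum of the principal minors of order $\operatorname{rank}\m L$ is then the product of the nonzero eigenvalues. Hence some principal submatrix $\m L[J,J]$ of that order is nonsingular. The rows at $r$ vanish, so $J$ has no coordinate at $r$. Let $P$ consist of the coordinates that are neither in $J$ nor at $r$. An element of $\N=\N(\m L)$ can be prescribed freely outside $J$, so Lemma~\ref{lem:count} applies to $T\cup\{r\}$.

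Let $X$ meet $T$ and avoid $r$. The $d|X|-|P_X|$ rows indexed by $J_X$ are independent. They are linear forms in $d|X|+\rho_D(X)$ quantities, namely $\m x|_X$ and the numbers $\m a_e^\top\m x_j$ for the arcs $e=(j,i)$ entering $X$. They vanish on the image of $\N$ in the space of these quantities, and that image has dimension at least $d+|P_X|$. Therefore
\[
(d|X|-|P_X|)+(d+|P_X|)\leq d|X|+\rho_D(X),
\]
so $\rho_D(X)\geq d$. Menger's theorem completes the proof.
\end{IEEEproof}

\section{Algebraic Graph Theory of Simultaneous Clustering}\label{sec:4}

Weightings found for separate groups cannot in general be combined.

\begin{Example}
Let $G$ be the cycle $1234$ and $d=2$. By Theorem~\ref{thm:one}, either of the groups $\{1,3\}$ and $\{2,4\}$ can be made to agree. Suppose that both agree under one weighting. There are four edges, so $\dim\N(\m L)\geq4$, and $\N(\m L)$ must be the whole space $\{\m x_1=\m x_3,\ \m x_2=\m x_4\}$. By \eqref{eq:null}, all $\m a_e$ then vanish, a contradiction.
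\end{Example}

To handle all groups together, we cut the network into pieces arranged in a tree. Each piece receives an admissible list from its parent and passes admissible lists to its children.

\begin{Definition}[Piece]
A \emph{piece} is a graph $H$ with a root $r$, a set $K$ of \emph{child vertices} not containing $r$, and possibly a \emph{parent vertex} $o\notin K\cup\{r\}$, such that:
\begin{itemize}
\item[(P1)] $\lambda_H(r,v)=|\delta(v)|\geq2$ for every child or parent vertex $v$;
\item[(P2)] deleting any two child vertices leaves $H$ connected.
\end{itemize}
\end{Definition}

By the \emph{classes} of $G$ we mean the classes of the equivalence relation ``$s=t$ or $\lambda_G(s,t)\geq2d$''. Fix a vertex $r_T$ in each class $T$.

\begin{Lemma}[Decomposition]\label{lem:decomp}
Let $G$ be connected and have no bridge. Its classes can be arranged as the nodes of a rooted tree with the following properties, where $X_T$ is the union of $T$ and its descendants.
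\begin{itemize}
\item[(i)] For a class $T$, contract $X_{T'}$ to a child vertex for each child $T'$ of $T$. Contract $V\setminus X_T$, if nonempty, to a parent vertex, and delete loops. The resulting graph $H_T$ is a piece with root $r_T$. Its child and parent vertices have degree at most $2d-1$.
\item[(ii)] If $\lambda_G(s,t)<2d$, then some $X_T$ separates $s$ from $t$ and has $|\delta(X_T)|=\lambda_G(s,t)$.
\end{itemize}
\end{Lemma}

\begin{IEEEproof}
Number the edges $1,2,\ldots$, and give the $i$th edge the capacity $1+2^{-i}$. The total capacity $w(S)$ of an edge set $S$ determines $S$, and $\lfloor w(S)\rfloor=|S|$. Since $G$ is connected, the minimum-capacity cut between any two vertices is unique, and it has the minimum number of edges.

Take a Gomory--Hu tree, and contract each tree edge whose cut has at least $2d$ edges. The nodes of the resulting tree are exactly the classes. Root it arbitrarily. Then (ii) and the degree bound in (i) hold.

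Let $U$ be one of the sets contracted in forming $H_T$. It is the side containing $s$ of the minimum-capacity $s$--$t$ cut, for some $s\in U$ and $t\in T$. Suppose that $Y\supseteq U$ avoids $r_T$ and that $w(\delta(Y))\leq w(\delta(U))$. Then $|\delta(Y)|<2d$, so $Y$ also avoids $t$. By uniqueness, $Y=U$. Consequently, for every child or parent vertex $v$ of $H_T$,
\begin{equation}\label{eq:unique}
w(\delta(Y))>w(\delta(v))\quad\text{whenever }\{v\}\subsetneq Y,\ r_T\notin Y .
\end{equation}
Taking integer parts, and recalling that $G$ has no bridge, gives (P1).

Suppose that deleting child vertices $v,v'$ leaves a component $Z$ not containing $r_T$. Let $p$ and $p'$ be the total capacities of the edges from $Z$ to $v$ and to $v'$. Applying \eqref{eq:unique} to $Z\cup\{v\}$ gives $p'>p$, and applying it to $Z\cup\{v'\}$ gives $p>p'$. This contradiction proves (P2).
\end{IEEEproof}

The next lemma links the parent vertex to the root without overloading any child vertex.

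\begin{Lemma}[Routing]\label{lem:route}
Let $H$ be a piece whose parent vertex $o$ has degree $m$, and let $\kappa\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$. There are $m$ edge-disjoint $o$--$r$ paths such that each child vertex lies on at most $\kappa$ of them.
\end{Lemma}

\begin{IEEEproof}
Give the edges capacity one and the child vertices capacity $\kappa$. Let $U\subseteq K$, and let $Z$ contain $o$ and be disjoint from $U\cup\{r\}$. Let $q$ be the number of edges from $Z$ to vertices outside $Z\cup U$. By Menger's theorem with vertex capacities, it suffices to show that $\kappa|U|+q\geq m$.
\begin{itemize}
\item If $U=\emptyset$, this follows from (P1).
\item If $U=\{v\}$, let $p$ be the number of edges from $Z$ to $v$. By (P1), $p+q\geq m$ and $|\delta(v)|-p+q=|\delta(Z\cup\{v\})|\geq|\delta(v)|$. Thus $q\geq\lceil m/2\rceil$, which is enough.
\item If $|U|=2$, then $q\geq1$ by (P2), and $2\kappa+1\geq m$.
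\item If $|U|\geq3$, then $\kappa|U|\geq2\kappa+1\geq m$, because $\kappa\geq1$.
\end{itemize}
\end{IEEEproof}

\begin{Lemma}[Orientation]\label{lem:orient}
Let $H$ be a piece. If it has a parent vertex, let $m$ and $\kappa$ be as in Lemma~\ref{lem:route}. Some spanning subgraph of $H$ has an orientation $D$ such that:
\begin{itemize}
\item[(i)] $\lambda_D(r,v)\geq\lfloor\lambda_H(r,v)/2\rfloor$ for all $v\neq r$;
\item[(ii)] $\rho_D(v)=\lambda_D(r,v)\in\{\lfloor|\delta_H(v)|/2\rfloor,\lceil|\delta_H(v)|/2\rceil\}$ for all $v\in K$;
\item[(iii)] if $o$ exists, then $D$ contains all edges at $o$, $\lambda_D(r,o)\geq\kappa$, and $\lambda_D(o,r)\geq m-\kappa$.
\end{itemize}
\end{Lemma}

\begin{IEEEproof}
Direct $\kappa$ of the paths of Lemma~\ref{lem:route} from $r$ to $o$, and direct the others from $o$ to $r$. Let $F$ be the resulting arc set, and put $F=\emptyset$ if $o$ is absent. We claim that
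\begin{equation}\label{eq:flame}
\rho_F(Y)\geq\rho_F(v)\quad\text{whenever }v\in K\cap Y,\ r\notin Y .
\end{equation}
Here $\rho_F(v)$ is the number of paths through $v$. If $o\notin Y$, each of these paths starts outside $Y$ and so enters $Y$. If $o\in Y$, the $\kappa$ paths from $r$ to $o$ enter $Y$, and $\rho_F(v)\leq\kappa$. This proves \eqref{eq:flame}.

Next, add to $H$ a matching $M$ satisfying \eqref{eq:pairing}. All degrees in $H+M$ are even. If $o$ is absent or $m$ is even, $F$ has equal in-degree and out-degree at every vertex. If $m$ is odd, then $o$ and $r$ are the only vertices of odd degree in $H+M-F$, so that graph contains a path between them. Direct this path so that, together with $F$, it has equal in-degree and out-degree at every vertex. In both cases, the edges not yet directed split into cycles, which we direct cyclically.

In the resulting orientation of $H+M$, exactly half of the edges of each cut enter each side. Let $D_0\supseteq F$ be its restriction to $H$. Then
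\[
\rho_{D_0}(Y)\geq\tfrac12\big(|\delta_H(Y)|+|\delta_M(Y)|\big)-|\delta_M(Y)| .
\]
By \eqref{eq:pairing} and Menger's theorem, the numbers $\ell(v)=\lambda_{D_0}(r,v)$ satisfy $\ell(v)\geq\lfloor\lambda_H(r,v)/2\rfloor$. Since $M$ is a matching, (P1) gives
\[
\lfloor|\delta_H(v)|/2\rfloor\leq\ell(v)\leq\rho_{D_0}(v)\leq\lceil|\delta_H(v)|/2\rceil\qquad(v\in K).
\]

Let $D$ be minimal subject to $F\subseteq D\subseteq D_0$ and $\lambda_D(r,v)=\ell(v)$ for all $v\neq r$. Properties (i) and (iii) hold. It remains to show that $\rho_D(v)=\ell(v)$ for $v\in K$.

Suppose that $\rho_D(v)>\ell(v)$. Let $Z$ be an inclusion-minimal set with $v\in Z$, $r\notin Z$ and $\rho_D(Z)=\ell(v)$. If all arcs of $D\setminus F$ with head $v$ had their tails outside $Z$, then \eqref{eq:flame} would give
\[
\rho_D(Z)\geq\rho_F(Z)+\rho_D(v)-\rho_F(v)\geq\rho_D(v)>\ell(v).
\]
So some arc $e\in D\setminus F$ has head $v$ and tail in $Z$. By the minimality of $D$, this arc enters a set $Y$ such that $r\notin Y$ and $\rho_D(Y)=\ell(u)$ for some $u\in Y$. Since $\rho_D(Y\cup Z)\geq\ell(u)$, submodularity gives $\rho_D(Y\cap Z)\leq\ell(v)$. Equality holds because $v\in Y\cap Z$. But $Y\cap Z$ omits the tail of $e$, contrary to the minimality of $Z$.
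\end{IEEEproof}

We now join the pieces. Equation \eqref{eq:tie} below says that, as seen through the prescribed vectors on its boundary, the whole set $X_T$ behaves like the single agent $r_T$.

\begin{Lemma}[Extension]\label{lem:extend}
In the setting of Lemma~\ref{lem:decomp}, let $T$ be a class and let $(\m b_e)$ be an admissible list on $\delta(X_T)$. For the top class, take the empty list. The edges inside $X_T$ can be given vectors $\m a_e\in\R^d$ with the following properties.
\begin{itemize}
\item[(i)] If $(\m x_i)_{i\in X_T}$ satisfies $\m a_e^\top\m x_i=\m a_e^\top\m x_j$ for all edges $e=ij$ inside $X_T$, then $\m x$ is constant on each class in $X_T$, and
\begin{equation}\label{eq:tie}
\m b_e^\top\m x_i=\m b_e^\top\m x_{r_T}\quad\text{for each }e\in\delta(X_T)\text{ with end }i\in X_T .
\end{equation}
\item[(ii)] Let the edges of $\delta(X_T)$ carry the vectors $\m b_e$. For every proper descendant $T'$ of $T$, the vectors on $\delta(X_{T'})$ have rank at most $\lceil|\delta(X_{T'})|/2\rceil$.
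\end{itemize}
\end{Lemma}

\begin{IEEEproof}
We use induction on the number of descendants of $T$. Apply Lemma~\ref{lem:orient} to $H_T$, with $\kappa$ the rank of the given list, and then apply Lemma~\ref{lem:code} to the resulting digraph $D$. The edges of $H_T$ not at $o$ are exactly the edges inside $X_T$ that are not inside $X_{T'}$ for any child $T'$. Give such an edge its vector from Lemma~\ref{lem:code} if it belongs to $D$, and the zero vector otherwise.

Let $v$ be the vertex that represents a child $T'$, and put $\kappa_v=\rho_D(v)$. Since $2\leq|\delta(v)|\leq2d-1$, Lemma~\ref{lem:orient}(ii) gives $1\leq\kappa_v=\lambda_D(r_T,v)\leq d$. By Lemma~\ref{lem:code}(b), the $\kappa_v$ vectors entering $v$ are independent. Call their span $W_v$. By Lemma~\ref{lem:code}(c) and ($*$), any $\kappa_v$ of the vectors on the arcs at $v$ form a basis of $W_v$.

For each edge at $v$ that is not in $D$, choose in turn an auxiliary vector in $W_v$ that preserves this property. This is possible because only finitely many proper subspaces of $W_v$ must be avoided. The auxiliary vectors serve only to complete the list at $v$; the actual vectors of these edges remain zero. By Lemma~\ref{lem:orient}(ii), we obtain an admissible list on $\delta(X_{T'})$. Apply the induction hypothesis to this list to weight the edges inside $X_{T'}$. Doing so for every child weights each edge inside $X_T$ exactly once.

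To prove (i), subtract a constant so that $\m x_{r_T}=\m 0$. By induction, $\m x$ is constant on every class below $T$. For the vertex $v$ representing a child $T'$, put $\m x_v=\m x_{r_{T'}}$. If an arc $e$ at $v$ has the actual end $i\in X_{T'}$, then \eqref{eq:tie} for $T'$ gives
\begin{equation}\label{eq:transfer}
\m a_e^\top\m x_i=\m a_e^\top\m x_v .
\end{equation}
Hence the hypothesis of Lemma~\ref{lem:code}(d) holds, and $\m a_e^\top\m x_u=0$ for every arc $e$ of $D$ and every end $u\neq o$.

For $t\in T\setminus\{r_T\}$ we have $\lambda_{H_T}(r_T,t)\geq2d$, since contraction does not lower edge-connectivity. So $\lambda_D(r_T,t)\geq d$, the vectors entering $t$ span $\R^d$, and $\m x_t=\m 0$. Finally, each $e\in\delta(X_T)$ is an arc of $D$ with $\m a_e=\m b_e$. Thus $\m b_e^\top\m x_i=0$ for its end $i\in X_T$, directly if $i\in T$ and by \eqref{eq:transfer} otherwise. This is \eqref{eq:tie}.

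For (ii), if $T'$ is a child represented by $v$, the vectors on $\delta(X_{T'})$ lie in $W_v$, which has dimension $\kappa_v\leq\lceil|\delta(X_{T'})|/2\rceil$. For lower classes, the bound follows by induction, since replacing auxiliary vectors by zero cannot increase a rank.
\end{IEEEproof}

\begin{Theorem}[Simultaneous clustering]\label{thm:main}
For every undirected graph $G$ and every $d\geq1$, there is a weighting in $\R^d$ such that, for all distinct agents $s$ and $t$,
\begin{itemize}
\item[(i)] if $\lambda_G(s,t)\geq2d$, then $s$ and $t$ are in the same cluster;
\item[(ii)] if $\lambda_G(s,t)\leq2d-2$, then $s$ and $t$ are in different clusters.
\end{itemize}
For every $d\geq2$, there is a $(2d-1)$-edge-connected graph on which no weighting in $\R^d$ achieves consensus. Thus the number $2d$ in (i) cannot be lowered.
\end{Theorem}

\begin{IEEEproof}
Give every bridge the zero vector and delete it. Agents in different components of the remaining graph have $\lambda_G\leq1$ and lie in different clusters. Edge-connectivities within a component are unchanged. We may therefore assume that $G$ is connected and has no bridge.

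Apply Lemma~\ref{lem:extend} to the top class. By \eqref{eq:null}, every class agrees, which is (i). If $\lambda_G(s,t)\leq2d-2$, Lemma~\ref{lem:decomp}(ii) gives a set $X_T$ separating $s$ from $t$ with $|\delta(X_T)|\leq2d-2$. By Lemma~\ref{lem:extend}(ii), some $\m c\neq\m 0$ is orthogonal to all vectors on $\delta(X_T)$. The state equal to $\m c$ on $X_T$ and to $\m 0$ elsewhere belongs to $\N(\m L)$. This proves (ii).

The complete bipartite graph $K_{2d-1,2d-1}$ is $(2d-1)$-edge-connected. Consensus on it requires $\operatorname{rank}\m L=d(4d-3)$. But the rank of $\m L$ is at most the number $(2d-1)^2$ of edges, which is smaller when $d\geq2$.
\end{IEEEproof}

Table~\ref{table:1} compares these conditions with the ones for commuting weights.

\begin{table}[h]
\centering
\caption{Conditions for the existence of weights in $\R^d$ that make prescribed groups agree.}\label{table:1}
\begin{tabular}{|l|l|l|}
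\hline
Objective & Commuting weights & General weights\\ \hline
All agents agree & $d$ edge-disjoint spanning trees & The same \cite{Whiteley}\\ \hline
One group agrees & $d$ edge-disjoint Steiner trees & Rooted orientation (Theorem~\ref{thm:one})\\ \hline
One group tracks a leader & $d$ arc-disjoint Steiner arborescences & $\lambda_D(r,t)\geq d$ (Theorem~\ref{thm:directed})\\ \hline
Connectivity that suffices for & $32d$ \cite{Zeng}; $2d$ is conjectured & $2d$, optimal for $d\geq2$ (Theorem~\ref{thm:main})\\
any number of groups & & \\ \hline
\end{tabular}
\end{table}

\section{Applications}\label{sec:5}

\subsection{The number of state variables that a network can support}
Suppose that several teams share one undirected network. Minimum cut computations determine, within a factor of about two, how many state variables all teams can agree on.

\begin{Corollary}
Let $T_1,\ldots,T_k$ be groups with at least two members each. Let $\lambda$ be the least edge-connectivity between two members of the same group, and assume that $\lambda\geq2$. The largest dimension $d^*$ in which one weighting makes every group agree satisfies
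\[
\lfloor\lambda/2\rfloor\leq d^*\leq\lambda .
\]
Both bounds are attained for every $\lambda\geq2$.
\end{Corollary}

\begin{IEEEproof}
The bounds follow from Theorems~\ref{thm:main} and~\ref{thm:one}. Two agents joined by $\lambda$ edges attain the upper bound. For $K_{\lambda,\lambda}$ with all agents in one group, the rank count gives $d^*\leq\lambda^2/(2\lambda-1)<(\lambda+1)/2$, so the lower bound is attained.
\end{IEEEproof}

Coupling the coordinates can raise the attainable dimension. The following example uses the combination network of coding theory; see \cite{Jaggi}.

\begin{Example}
Join an agent $r$ to relays $u_1,\ldots,u_{2d-1}$. For each set $S$ of $d$ relays, add an agent $t_S$ joined to the relays in $S$. Give all edges at $u_i$ the vector $(1,i,\ldots,i^{d-1})^\top$. Any $d$ of these vectors are independent, so every $t_S$ agrees with $r$. For $d=2$, commuting weights cannot achieve this. The graph has nine edges, whereas a tree containing $r$ and all $t_S$ needs at least five.

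Now direct all edges away from $r$. By Theorem~\ref{thm:directed}, all $t_S$ can track $r$ in $\R^d$. With commuting weights, each relay observes only one coordinate of $r$. Each coordinate must be observed by a relay in every $S$, and hence by at least $d$ relays. Tracking is therefore impossible even in $\R^2$. So in directed networks the advantage of noncommuting weights is unbounded.
\end{Example}

\subsection{Prescribed partitions by bearing-type weights}
When rank and dimension are unrestricted, the projection weights of bearing-based formation control \cite{ZZ} realize every partition that is realizable at all.

\begin{Theorem}[Realizable partitions]\label{thm:partition}
Let $C_1,\ldots,C_k$, $k\geq2$, be a partition of the vertices of a connected undirected graph $G$. There are a dimension $d$ and positive semidefinite edge weights, of any ranks, whose clusters are exactly $C_1,\ldots,C_k$ if and only if, for all $p\neq q$, the set $C_p$ lies in one component of $G-C_q$. In that case, one can take $d=k$ and all weights nonzero.
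\end{Theorem}

\begin{IEEEproof}
(Necessity). Suppose that a component $Z$ of $G-C_q$ contains $s\in C_p$ but not $t\in C_p$. Choose $\m x\in\N(\m L)$ with different values on $C_p$ and $C_q$. Replace its values on $Z$ by its value on $C_q$. Every edge that meets $Z$ now has equal states at its ends, and the other edges are unaffected. The new state is in $\N(\m L)$ and differs at $s$ and $t$, a contradiction.

(Sufficiency). Let $d=k$. Use the identity matrix on the edges inside a part. On the edges between $C_p$ and $C_q$, use the orthogonal projection onto $(\m e_p-\m e_q)^\perp$. Let $\m x\in\N(\m L)$. The sum of the entries of $\m x_i$ does not change along any edge, so it is constant on $G$. The $q$th entry does not change along an edge that avoids $C_q$, so it is constant on $C_p$ for each $p\neq q$. These two facts show that $\m x$ is constant on every part. The state equal to $\m e_p$ on $C_p$ belongs to $\N(\m L)$, so distinct parts are distinct clusters.
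\end{IEEEproof}

\section{Conclusion}\label{sec:6}
This paper related the clusters that rank-limited matrix weights can produce to the edge-connectivity of the network. In every undirected network, one weighting makes all $2d$-edge-connected classes agree and separates all pairs of edge-connectivity at most $2d-2$. For $d\geq2$, the first threshold is optimal. Exact conditions were obtained for one group, for tracking a leader in a directed network, and for prescribed partitions without rank or dimension bounds.

Several questions remain. The weights are designed centrally, and the proofs give no useful lower bound on the convergence rate. Theorem~\ref{thm:main} does not control pairs of edge-connectivity exactly $2d-1$, and it would be of interest to know whether they can always be separated as well. Directed networks without a leader are not covered. Finally, whether commuting weights always suffice in Theorem~\ref{thm:main}(i) is precisely the Steiner forest packing conjecture.

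\end{document}
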